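# Minimax exponents for a piecewise analytic relative risk with covariate measurement error: the role of the baseline hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a failure hazard $\eta(t)\lambda_\theta(Z)$, where $Z$ is observed only through $U=Z+\varepsilon$ and the density of $\varepsilon$ is known. The function $\lambda_\theta$ consists of $m\ge2$ distinct entire pieces of exponential type which identify $\theta$, as in threshold models. The density of $Z$ is unknown and bounded above and below on its support, a compact interval. The censoring hazard is an unknown bounded function of time and of $Z$. For Gaussian errors, the risk bounds of Martin-Magniette and Taupin in such models are slower than every power of $n$, whatever the baseline $\eta$. We show that the minimax exponent depends on $\eta$. For $\eta(t)=\kappa t^{\kappa-1}$, the minimax quadratic risk is $n^{-2(1-(m-1)\kappa)_+/(2+\kappa)+o(1)}$ for $\theta$ and $n^{-2/(2+\kappa)+o(1)}$ for $\kappa$. Both rates are attained when $\kappa$ is only known to lie in a compact subset of $(0,\infty)$. For $m=2$ and any known positive integrable baseline, we determine the minimax risk up to a factor $n^{o(1)}$ from the distance between the cumulative baseline and the Lipschitz functions. In particular, a bounded baseline then allows no polynomial rate. The results also hold for symmetric stable errors of index in $(1,2)$.

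## 1. Introduction

We study the effect of a covariate $Z$ on a survival time $T$ with conditional hazard
$$R(t\mid Z)=\eta(t)\lambda_\theta(Z),\qquad \lambda_\theta=\gamma f_\beta,\quad \theta=(\beta,\gamma).$$
Here $f_\beta$ is the relative risk, and $\gamma$ and $\eta$ are the scale and the shape of the baseline hazard. The survival time is right censored, and the censoring may depend on $Z$. Instead of $Z$ we observe $U=Z+\varepsilon$, where the density $f_\varepsilon$ is known. The density $g$ of $Z$ is unknown.

Martin-Magniette and Taupin [11] estimate $\theta$ by weighted least squares and deconvolution. They reach the parametric rate in the Cox model and in the excess relative risk model. Their Examples 5 and 6 concern relative risks with a corner, such as
$$f_\beta(z)=1+\beta_1z+\beta_2(z-a)_+ .$$
With Gaussian errors, their bound for the quadratic risk is then of order $\exp\{-c(\log n)^{r/2}\}$ with $r<1$, up to logarithmic factors. They observe that the regularity of the baseline in $t$ has no effect on their rates. We ask how far these rates can be improved, and find that the answer depends on precisely this regularity.

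### 1.1. Our results

We assume that $\lambda_\theta$ has $m\ge2$ entire pieces of exponential type which identify $\theta$, that $g$ is bounded above and below on a compact support, and that the censoring hazard is bounded. The following statements hold for Gaussian errors and for the other errors described in Section 2.

For the Weibull baseline $\eta(t)=\kappa t^{\kappa-1}$, the minimax quadratic risk for $\theta$ is
$$n^{-\frac{2(1-(m-1)\kappa)_+}{2+\kappa}+o(1)} \tag{1.1}$$
(Theorem 4.3). In the two examples of [11], taken with a bounded covariate, a polynomial rate is therefore possible exactly when $\kappa<1$, that is, when the hazard is strictly decreasing. For $\kappa=4/5$ the risk is $n^{-1/7+o(1)}$. Every exponent in $[0,1)$ occurs for some $\kappa$, and the parametric rate never does. The rate (1.1) is also attained when $\kappa$ is unknown, and $\kappa$ itself has minimax risk $n^{-2/(2+\kappa)+o(1)}$ (Theorem 5.1).

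For $m=2$ we treat every known baseline. Put $H(t)=\int_0^t\eta$, and let $\Delta_n$ be the largest $\delta$ such that $\delta H$ is within $n^{-1/2}$ of a $1$-Lipschitz function in $L^2(dH)$. The minimax risk is $\Delta_n^2\,n^{o(1)}$ (Theorem 4.2).

The estimator rests on two facts. First, although $\lambda_\theta$ has corners, it is a root of a polynomial of degree $m$ with entire coefficients. Second, failures deplete the population at risk at speed $\lambda_\theta(Z)\,dH$, whereas censoring acts at speed at most $K\,dt$. Where $dH$ is much larger than $dt$, differentiation in time gives access to the powers of $\lambda_\theta(Z)$. We can then estimate the polynomial relation while deconvolving only entire functions.

### 1.2. Previous results and ideas

The closest work is [11], together with its counterpart in regression [4]. We borrow from [11] the Gaussian weight which makes a function deconvolvable. Corrected functions of this type were studied by Stefanski [13]. Agami, Zucker and Spiegelman [1, 2] study the Cox model with a changepoint and measurement error, under a normal model for the unobserved covariate. We know of no earlier polynomial rate for these threshold models with Gaussian errors, unknown $g$ and censoring that depends on $Z$.

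The use of early failures is classical in mixed proportional hazards and competing risks models [7, 8]. Ishwaran [9] finds optimal rates slower than $\sqrt n$ in Weibull mixtures under moment conditions on the frailty. Ridder and Woutersen [12] show that the behaviour of the baseline near zero affects the information in mixed proportional hazards models. In our setting the frailty $\lambda_\theta(Z)$ is bounded, and the obstruction comes from censoring and measurement error together.

Multiplying the equations of several regimes is a device of generalized principal component analysis [15]. Exponential instruments are due to Bierens [3]. Our lower bounds use moment matching, as in [5, 10], and the duality behind Theorem 4.2 is in the spirit of Donoho [6].

Section 2 gives the assumptions, Section 3 the estimator and Section 4 the minimax rates. Section 5 deals with an unknown Weibull shape and Section 6 with examples. Sections 7 and 8 contain the proofs.

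## 2. Model, assumptions and notations

We observe $n$ independent copies of $(X,D,U)$, where $X=\min(T,C,\tau)$, $D=\mathbf 1_{T\le\min(C,\tau)}$ and $\tau<\infty$ is fixed. Put $N(t)=\mathbf 1_{X\le t,\,D=1}$ and $Y(t)=\mathbf 1_{X\ge t}$. The baseline $\eta$ is integrable and positive almost everywhere on $[0,\tau]$. Hence $H$ has an absolutely continuous inverse.

**Notation.** We write $u^*(\xi)=\int e^{i\xi z}u(z)\,dz$. The covariate takes values in a compact interval $I$, and $\|\cdot\|$ is the supremum norm on $I$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants which do not depend on $n$, $\theta$, $g$ or the censoring law.

**Assumptions on the relative risk.** The set $\Theta\subset\mathbb R^d$ is compact with nonempty interior, $m\ge2$, and $c_0,C_0$ are positive constants.

- **(A1)** The interval $I$ is divided into consecutive intervals $I_{\theta,1},\dots,I_{\theta,m}$ of length at least $c_0$, whose endpoints are Lipschitz in $\theta$. On $I_{\theta,j}$ we have $\lambda_\theta=\lambda_{\theta,j}\ge c_0$.
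- **(A2)** The pieces $\lambda_{\theta,j}$ are entire and real on $\mathbb R$. For all $z\in\mathbb C$,
$$|\lambda_{\theta,j}(z)|\le C_0e^{C_0|z|},\qquad |\lambda_{\theta,j}(z)-\lambda_{\theta',j}(z)|\le C_0|\theta-\theta'|e^{C_0|z|}.$$
- **(A3)** For all $\theta,\theta'\in\Theta$,
$$\min_{i\ne j}\|\lambda_{\theta,i}-\lambda_{\theta,j}\|\ge c_0,\qquad \max_j\min_i\|\lambda_{\theta,j}-\lambda_{\theta',i}\|\ge c_0|\theta-\theta'|.$$

**Assumptions on the nuisance parameters.**

- **(A4)** The density $g$ is supported on $I$, where $g_-\le g\le g_+$. The constants satisfy $0<g_-<1/|I|<g_+$.
- **(A5)** Given $Z$, the times $T$ and $C$ are independent, and $C$ has a hazard $c(t,Z)\le K$ on $[0,\tau)$, with $K>0$ fixed. The error $\varepsilon$ is independent of $(Z,T,C)$.

**Assumptions on the errors.** The upper bounds use (N1) and the lower bounds use (N2).

- **(N1)** For some $b>0$, $|f_\varepsilon^*(\xi)|\gtrsim e^{-b\xi^2}$ on $\mathbb R$.
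- **(N2)** The density $f_\varepsilon$ extends to an entire function. With $f_R(u)=\sup_{z\in\mathbb C,\,|z|\le R}|f_\varepsilon(u-z)|$ and $f_I(u)=\int_If_\varepsilon(u-z)\,dz$, we have $\int f_R^2/f_I<\infty$ for every $R$.

Assumption (N1) covers all the ordinary smooth and supersmooth classes of [11]. Gaussian densities satisfy both assumptions. So do symmetric stable densities of index $\rho\in(1,2)$: two integrations by parts in the inversion formula give $f_R(u)\lesssim(1+|u|)^{-2}$, while $f_I(u)\gtrsim(1+|u|)^{-1-\rho}$.

Assumptions (A1)–(A5) are in force throughout. For known $H$, the minimax risk is
$$\mathcal R_n(H)=\inf_{\tilde\theta}\ \sup_{\theta,\,g,\,c}\ \mathbb E|\tilde\theta-\theta|^2 .$$

## 3. Estimation procedure

Define
$$P_\theta(z,w)=\prod_{i=1}^m\big(w-\lambda_{\theta,i}(z)\big)=\sum_{l=0}^mp_{\theta,l}(z)\,w^l .$$
Then $P_\theta(z,\lambda_\theta(z))=0$ on $I$. Put $s(z)=e^{-z^2/(8b)}$, and let $\Psi$ be the class of functions
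$$\psi_{\theta,x,l}(z)=e^{xz}s(z)\,p_{\theta,l}(z),\qquad \theta\in\Theta,\quad |x|\le1,\quad 0\le l\le m.$$
For $\psi\in\Psi$ set
$$\tilde\psi(u)=\frac1{2\pi}\int e^{-i\xi u}\,\frac{\psi^*(\xi)}{f_\varepsilon^*(-\xi)}\,d\xi .$$
By Lemma 8.1, $\tilde\psi$ is bounded and $\mathbb E\tilde\psi(z+\varepsilon)=\psi(z)$.

We call *time weight* a probability density $\varphi$ on $[0,H(\tau)]$ such that $\varphi,\dots,\varphi^{(m-2)}$ are absolutely continuous and vanish at both endpoints, and $\varphi^{(m-1)}\in L^2$. Given a time weight, let
$$\widehat M_0(\psi)=\frac1n\sum_{i=1}^n\tilde\psi(U_i)\int_0^\tau\varphi(H(t))\,Y_i(t)\,dH(t),$$
$$\widehat M_l(\psi)=\frac1n\sum_{i=1}^n\tilde\psi(U_i)\,D_i\,\varphi^{(l-1)}(H(X_i)),\qquad 1\le l\le m .$$
The estimator $\hat\theta_1$ is a measurable minimizer over $\Theta$ of the continuous criterion
$$S_n(\theta)=\max_{|x|\le1}\Big|\sum_{l=0}^m\widehat M_l(\psi_{\theta,x,l})\Big| . \tag{3.1}$$

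## 4. Asymptotic properties

### 4.1. A general bound for the risk of $\hat\theta_1$

**Theorem 4.1.** *Under (N1), for every time weight $\varphi$,*
$$\sup_{\theta,g,c}\mathbb E|\hat\theta_1-\theta|^2\lesssim B(\varphi)^2+\frac{\|\varphi^{(m-1)}\|_2^2}{n},\qquad B(\varphi)=\sum_{k=0}^{m-2}\int_0^\tau|\varphi^{(k)}(H(t))|\,dt .$$
*The constant does not depend on $\varphi$.*

The term $B(\varphi)$ is the bias caused by censoring. There is no deconvolution bias, and the error density affects only the constant.

### 4.2. Two pieces and an arbitrary baseline

Let $\mathrm{Lip}_1$ be the set of $1$-Lipschitz functions on $[0,\tau]$, and put
$$\Delta_n=\sup\Big\{\delta\ge0:\ \inf_{q\in\mathrm{Lip}_1}\|\delta H-q\|_{L^2(dH)}\le n^{-1/2}\Big\}.$$
The set $\mathrm{Lip}_1$ is closed and convex in $L^2(dH)$, and bounded modulo constants. Hence both extrema are attained and $0<\Delta_n\le\Delta_1<\infty$.

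**Theorem 4.2.** *Let $m=2$ and assume (N1) and (N2). For every $\nu>0$ and all large $n$,*
$$n^{-\nu}\Delta_n^2\le\mathcal R_n(H)\lesssim\Delta_n^2 .$$
*The upper bound is attained by $\hat\theta_1$ with the time weight of Section 7.3.*

**Corollary 4.1.** *Under the assumptions of Theorem 4.2:*

1. *If $\eta$ is bounded, then $\mathcal R_n(H)=n^{-o(1)}$.*
2. *If $\eta(t)=|t-t_0|^{\kappa-1}$ with $t_0\in[0,\tau]$ and $0<\kappa<1$, then $\mathcal R_n(H)=n^{-2(1-\kappa)/(2+\kappa)+o(1)}$.*

The first case contains the exponential, piecewise constant and Gompertz–Makeham baselines. The second shows that the origin of time plays no special role.

### 4.3. Weibull baselines and any number of pieces

For $H(t)=t^\kappa$, put
$$t_n=n^{-1/(2+\kappa)},\qquad h_n=t_n^\kappa,\qquad \varrho_n=n^{-(1-(m-1)\kappa)_+/(2+\kappa)} .$$
Note that $nh_nt_n^2=1$. Fix a $C^\infty$ probability density $\varphi_0$ supported in $[1,2]$.

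**Theorem 4.3.** *Let $H(t)=t^\kappa$ with $\kappa>0$, and assume (N1) and (N2). For every $\nu>0$ and all large $n$,*
$$n^{-\nu}\varrho_n^2\le\mathcal R_n(H)\lesssim\varrho_n^2 .$$
*The upper bound is attained by $\hat\theta_1$ with $\varphi=h_n^{-1}\varphi_0(\cdot/h_n)$.*

The proofs show that the lower bounds in Theorems 4.2 and 4.3 hold for each coordinate of $\theta$, in every neighbourhood of every interior point of $\Theta$.

## 5. Extension of the estimation procedure: unknown Weibull shape

Let $H(t)=t^\kappa$, where $\kappa$ is only known to lie in $[\kappa_-,\kappa_+]\subset(0,\infty)$. Put $L=\lceil1/\kappa_-\rceil$ and $\widehat F(t)=n^{-1}\sum_iN_i(t)$. Define a linear filter by
$$(\Pi_kF)(t)=\sum_{j=0}^{L-1}\pi_j(k)F(2^{-j}t),\qquad\text{where}\quad\sum_{j=0}^{L-1}\pi_j(k)x^j=\prod_{l=2}^L(x-2^{-lk}).$$
Write $\langle x\rangle$ for the projection of $\log_2x$ on $[\kappa_-,\kappa_+]$, and set it equal to $\kappa_-$ if $x$ is undefined or not positive. Let $t(k)$ be the largest integer power of $1/2$ not exceeding $n^{-1/(2+k)}$. Define
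$$k_0=\Big\langle\frac{\widehat F(t(\kappa_+))}{\widehat F(t(\kappa_+)/2)}\Big\rangle,\qquad \hat t=t(k_0),\qquad k_{j+1}=\Big\langle\frac{\Pi_{k_j}\widehat F(\hat t)}{\Pi_{k_j}\widehat F(\hat t/2)}\Big\rangle,\qquad\hat\kappa=k_L .$$
The estimator $\hat\theta_2$ minimizes (3.1) with $H$ replaced by $\widehat H(t)=t^{\hat\kappa}$ and with $\varphi=\hat h^{-1}\varphi_0(\cdot/\hat h)$, where $\hat h=\hat t^{\,\hat\kappa}$.

### 5.1. Asymptotic properties of $\hat\kappa$ and $\hat\theta_2$

**Theorem 5.1.**

1) *Under (N1), for large $n$ and uniformly in $\theta$, $g$, $c$ and $\kappa\in[\kappa_-,\kappa_+]$,*
$$\mathbb E(\hat\kappa-\kappa)^2\lesssim t_n^2\log n,\qquad \mathbb E|\hat\theta_2-\theta|^2\lesssim\varrho_n^2(\log n)^3 .$$

2) *Assume (N2), and fix $\kappa>0$, $\nu>0$ and an interior point $\theta$ of $\Theta$. Even if $\theta$ is known, for all large $n$,*
$$\inf_{\tilde\kappa}\ \sup_{\kappa'\in[\kappa-t_n,\,\kappa]}\ \sup_{g,c}\ \mathbb E(\tilde\kappa-\kappa')^2\ge n^{-\nu}t_n^2 .$$

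Since $\hat\kappa$ does not use the $U_i$, these observations cannot improve the exponent for the shape.

### 5.2. Comments

Some restriction on the censoring is necessary for the baseline to matter. If the censoring is arbitrary, the time change $t\mapsto H(t)$ reduces every known baseline to a constant one. Under (N2), Theorem 4.3 with $\kappa=1$ then excludes all polynomial rates.

Our upper and lower bounds match up to $n^{o(1)}$, and we do not determine this factor. In particular, when the exponent is zero we prove that no polynomial rate exists, but we do not identify the rate.

## 6. Examples

Assumption (A3) holds as soon as the pieces are distinct, the map $\theta\mapsto(\lambda_{\theta,1},\dots,\lambda_{\theta,m})$ is bi-Lipschitz, and the unordered set of pieces determines $\theta$. Indeed, for $\theta'$ close to $\theta$ the minimum over $i$ is attained at $i=j$. For the other pairs, and for the first inequality, compactness applies. Below, each parameter ranges over a compact interval, and $\gamma>0$.

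**Example 1. Threshold excess relative risk.** Let $I=[0,A]$ and $f_\beta(z)=1+\beta_1z+\beta_2(z-a)_+$, with $\beta_1\ge0$, $\beta_2>0$ and $0<a<A$. This is Example 6 of [11]. The left piece is the line with the smaller slope, and $(\gamma,\beta_1,\beta_2,a)$ is a smooth function of the coefficients of the two lines. Our results therefore apply with $m=2$, whether or not $a$ is known. With $m-1$ separated thresholds and positive slope increments, a Weibull baseline allows a polynomial rate exactly when $\kappa<1/(m-1)$.

**Example 2. Laplace relative risk.** Let $I=[-A,A]$ and $f_\beta(z)=1-\beta+\beta e^{-|z|/2}$, with $0<\beta<1$. This is Example 5 of [11]. The two pieces are $\gamma(1-\beta+\beta e^{\pm z/2})$, and either of them determines $\theta$.

**Example 3. Cox model with a changepoint.** Let $I=[0,A]$ and $f_\beta(z)=\exp\{\beta_1z+\beta_2(z-a)_+\}$, with $\beta_2>0$ and $0<a<A$, as in [1, 2]. The argument of Example 1 applies to the logarithms of the pieces. Again $a$ may be unknown.

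## 7. Proofs

### 7.1. Proof of Theorem 4.1

Let $\theta^0$ be the true parameter and write $\lambda=\lambda_{\theta^0}$. The function $y(t,z)=g(z)\,\mathbb P(X\ge t\mid Z=z)$ is bounded above and below on $[0,\tau]\times I$, and
$$\partial_ty=-(\eta\lambda+c)\,y .$$
Put
$$\bar y(z)=\int_0^\tau\varphi(H(t))\,y(t,z)\,dH(t),\qquad M_l(\psi)=\int_I\psi\,\lambda^l\,\bar y\,dz .$$
Since $\varphi$ is a probability density, $\bar y\asymp1$. Replacing $\widehat M_l$ by $M_l$ in (3.1) gives
$$S(\theta)=\max_{|x|\le1}\Big|\int_Ie^{xz}s(z)P_\theta(z,\lambda(z))\,\bar y(z)\,dz\Big| .$$
We have $S(\theta^0)=0$, and $S(\theta)\gtrsim|\theta-\theta^0|$ by Lemma 8.2. Since $S(\hat\theta_1)\le2\sup|S_n-S|$,
$$|\hat\theta_1-\theta^0|\lesssim\sum_{l=0}^m\sup_{\psi\in\Psi}|\widehat M_l(\psi)-M_l(\psi)| . \tag{7.1}$$

**Study of the bias.** We have $\mathbb E\widehat M_0(\psi)=M_0(\psi)$ and, for $l\ge1$,
$$\mathbb E\widehat M_l(\psi)=\int_I\psi\,\lambda\int_0^\tau\varphi^{(l-1)}(H)\,y\,dH\,dz .$$
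For $k\le m-2$, integration by parts gives
$$\int_0^\tau\varphi^{(k+1)}(H)\,y\,dH=\lambda\int_0^\tau\varphi^{(k)}(H)\,y\,dH+\int_0^\tau\varphi^{(k)}(H)\,c\,y\,dt .$$
We apply this identity $l-1$ times and use $c\le K$ to obtain
$$\sup_{\psi\in\Psi}|\mathbb E\widehat M_l(\psi)-M_l(\psi)|\lesssim B(\varphi). \tag{7.2}$$

**Study of the variance.** Let $\widehat M_l[\xi]$ be the statistic $\widehat M_l$ with $\tilde\psi(U_i)$ replaced by $e^{-i\xi U_i}$. By Lemma 8.1, there is a fixed integrable function $\Gamma$ such that
$$\sup_{\psi\in\Psi}|\widehat M_l(\psi)-\mathbb E\widehat M_l(\psi)|\le\int \Gamma(\xi)\,\big|\widehat M_l[\xi]-\mathbb E\widehat M_l[\xi]\big|\,d\xi . \tag{7.3}$$
The variance of $\widehat M_0[\xi]$ is at most $1/n$. On $\{D=1\}$ the variable $H(X)$ has a bounded subdensity. Hence, for $l\ge1$, the variance of $\widehat M_l[\xi]$ is $O(\|\varphi^{(l-1)}\|_2^2/n)$. The boundary conditions and $\int\varphi=1$ give
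$$1\lesssim\|\varphi\|_2\lesssim\dots\lesssim\|\varphi^{(m-1)}\|_2 .$$
Minkowski's inequality in (7.3), together with (7.1) and (7.2), completes the proof. ∎

### 7.2. Construction of two indistinguishable laws

Fix $\nu>0$ and an interior point $\theta^0$ of $\Theta$. Write $w_i=\lambda_{\theta^0,i}$ and $I_i=I_{\theta^0,i}$. The $w_i$ are distinct entire functions, so there is an interval $J\subset I$ on which $|w_i-w_j|\gtrsim1$ for all $i\ne j$.

For each $n$, let $\theta'\in\Theta$ satisfy $|\theta'-\theta^0|\lesssim n^{-\nu}$, and let $\Lambda(h)=h^{1-\alpha}$ with $0\le\alpha\le1/2$. Write $w_j'=\lambda_{\theta',j}$ and $I_j'=I_{\theta',j}$. For $z\in J$ and $0\le h\le H(\tau)$, define
$$\ell_{ij}=\prod_{k\ne i}\frac{w_j'-w_k}{w_i-w_k},\qquad E_j(h)=e^{-\Lambda(h)w_j'}-\sum_{i=1}^m\ell_{ij}\,e^{-hw_i},\qquad \mathcal D=(\partial_h+w_1)(\partial_h+w_2).$$
The dependence on $z$ is omitted. The $\ell_{ij}$ are Lagrange coefficients, so
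$$\ell_{ij}=\mathbf 1_{i=j}+O(|\theta'-\theta^0|),\qquad\sum_i\ell_{ij}\,w_i^l=(w_j')^l\quad(0\le l<m). \tag{7.4}$$

**Proposition 7.1.** *Assume (N2). Suppose that there are measurable functions $G_j(h,z)$, $1\le j\le m$, with $G_j(0,z)=0$ and with $G_j$ and $\partial_hG_j$ absolutely continuous in $h$. Suppose that, uniformly in $z\in J$ and almost everywhere in $t$,*
$$|G_j|+|\partial_hG_j|+\eta(t)\,|\mathcal DG_j|\lesssim n^{-\nu}\quad\text{at }h=H(t), \tag{7.5}$$
$$\int_0^{H(\tau)}\big(\partial_h(G_j-E_j)\big)^2\,dh\lesssim n^{-1-\nu}. \tag{7.6}$$
*Then, for large $n$, there are laws $P$ and $Q$ of $(X,D,U)$ satisfying (A4) and (A5), with parameters $(\theta',\Lambda\circ H)$ and $(\theta^0,H)$ respectively, such that $n\chi^2(Q,P)\to0$.*

In that case the total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$ tends to zero. By Le Cam's two-point argument [14, Chapter 2], if a real parameter differs by $\delta$ between the two laws, every estimator has quadratic risk at least $\delta^2/8$ under one of them for large $n$.

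*Proof.* **Step 1: variation of constants.** Put $u_{ij}=0$ for $i>2$, and
$$u_{1j}=\frac{(\partial_hG_j+w_2G_j)\,e^{hw_1}}{w_2-w_1},\qquad u_{2j}=\frac{(\partial_hG_j+w_1G_j)\,e^{hw_2}}{w_1-w_2}.$$
Then $\sum_iu_{ij}e^{-hw_i}=G_j$ and
$$e^{-hw_1}\partial_hu_{1j}=-e^{-hw_2}\partial_hu_{2j}=\frac{\mathcal DG_j}{w_2-w_1}.$$
Let $\sigma_{ij}(t,z)=\ell_{ij}-\mathbf 1_{i=j}+u_{ij}(H(t),z)$ and $A_j=G_j-E_j$. By (7.4) and (7.5), with $h=H(t)$,
$$|\sigma_{ij}|+|\partial_t\sigma_{ij}|\lesssim n^{-\nu},\qquad\sum_i\sigma_{ij}(0,z)=0,\qquad\sum_i(\partial_t\sigma_{ij})\,e^{-hw_i}=0, \tag{7.7}$$
$$A_j=\sum_i(\mathbf 1_{i=j}+\sigma_{ij})\,e^{-hw_i}-e^{-\Lambda(h)w_j'}. \tag{7.8}$$
Since $A_j(0)=0$, condition (7.6) also gives $\sup_hA_j^2\lesssim n^{-1-\nu}$.

**Step 2: the two laws.** Under $P$, the covariate has the uniform density $g_0$ on $I$ and the censoring hazard is $K/2$. To define $Q$, we use the operators of Lemma 8.3. Put $\mu_j=\mathcal T_J(g_0\mathbf 1_{I_j'})$ and
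$$r(t,\cdot)=g_0+\sum_i\mathcal T_{I_i}\Big[g_0(\mathbf 1_{I_i'}-\mathbf 1_{I_i})+\sum_j\sigma_{ij}(t,\cdot)\,\mu_j\Big].$$
We have $\|\mu_j\|_\infty\lesssim n^{\nu/8}$, and (A1) gives $\|\mathbf 1_{I_i'}-\mathbf 1_{I_i}\|_1\lesssim n^{-\nu}$. Hence
$$|r-g_0|+|\partial_tr|\lesssim n^{-3\nu/4}.$$
The operators preserve integrals, so $\int_Ir(0,z)\,dz=1$ by (7.7). Under $Q$, let the covariate have density $r(0,\cdot)$, and let the censoring hazard be $K/2-\partial_tr/r$. Both (A4) and (A5) hold for large $n$.

**Step 3: reduction to $J$.** Let $\Phi_1,\dots,\Phi_m$ be entire functions. Lemma 8.3 gives the following three identities, each with an error $O(n^{-3}\max_i\sup_{|z|\le R}|\Phi_i|)$:
$$\sum_j\int_{I_j'}\Phi_j\,g_0\approx\sum_j\int_J\Phi_j\,\mu_j,$$
$$\sum_i\int_{I_i}\Phi_i\,r\approx\sum_{i,j}\int_J(\mathbf 1_{i=j}+\sigma_{ij})\,\Phi_i\,\mu_j,\qquad\sum_i\int_{I_i}\Phi_i\,\partial_tr\approx\sum_{i,j}\int_J(\partial_t\sigma_{ij})\,\Phi_i\,\mu_j .$$

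**Step 4: the divergence.** Write $\lambda=\lambda_{\theta^0}$ and $h=H(t)$. Under $Q$, the densities of a failure at $t$, of a censoring at $t<\tau$, and of $X=\tau$, jointly with $U=u$, are
$$q_1=e^{-Kt/2}\,\eta(t)\int_I\lambda e^{-h\lambda}\,r\,f_\varepsilon(u-z)\,dz,$$
$$q_0=e^{-Kt/2}\int_I\Big(\frac K2r-\partial_tr\Big)e^{-h\lambda}f_\varepsilon(u-z)\,dz,\qquad q_\tau=e^{-K\tau/2}\int_Ir(\tau,z)\,e^{-H(\tau)\lambda}f_\varepsilon(u-z)\,dz .$$
The corresponding densities $p_1,p_0,p_\tau$ under $P$ satisfy
$$p_1\gtrsim\eta(t)\Lambda'(h)f_I(u),\qquad p_0\gtrsim f_I(u),\qquad p_\tau\gtrsim f_I(u).$$

We apply Step 3 with $\Phi_i(z)=e^{-hw_i(z)}f_\varepsilon(u-z)$, with $w_i\Phi_i$, and with their analogues under $P$. The term in $\partial_tr$ has no main part, by the last identity in (7.7). Using (7.8), and its derivative in $h$ combined with that same identity, we find
$$e^{Kt/2}(q_1-p_1)=-\eta(t)\sum_j\int_J(\partial_hA_j)\,\mu_j\,f_\varepsilon(u-z)\,dz+O\big(n^{-3}\eta(t)(1+\Lambda'(h))f_R(u)\big),$$
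$$e^{Kt/2}(q_0-p_0)=\frac K2\sum_j\int_JA_j\,\mu_j\,f_\varepsilon(u-z)\,dz+O\big(n^{-3}f_R(u)\big).$$
The second formula also holds for $q_\tau-p_\tau$, with $t=\tau$ and without the factor $K/2$. We have $\Lambda'\gtrsim1$ and $\int_0^{H(\tau)}\Lambda'\lesssim1$. By the Cauchy–Schwarz inequality, (7.6) and (N2),
$$\chi^2(Q,P)\lesssim\big(n^{\nu/4}\,n^{-1-\nu}+n^{-6}\big)\int\frac{f_R^2}{f_I}=o(1/n).\qquad∎$$

### 7.3. Proof of Theorem 4.2 and Corollary 4.1

**Upper bound.** Put $\delta=2\Delta_n$. Let $q$ be the projection of $\delta H$ on $\mathrm{Lip}_1$ in $L^2(dH)$, and let $v=\delta H-q$. Then $\|v\|_{L^2(dH)}>n^{-1/2}$. Moreover $\int v\,dH=0$, because constants can be added to $q$.

Define $\phi$ by $\phi(H(t))=-\int_0^tv\,dH$. It vanishes at both endpoints, and $\|\phi'\|_2=\|v\|_{L^2(dH)}$. For every absolutely continuous $\tilde q$,
$$\int v\,\tilde q\,dH=\int_0^\tau\phi(H(t))\,\tilde q'(t)\,dt .$$
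Being the projection, $q$ maximizes the left side over $\mathrm{Lip}_1$. Hence $\int vq\,dH=\int_0^\tau|\phi(H(t))|\,dt$. The choice $\tilde q=H$ gives $\int vH\,dH=\int\phi$. Therefore
$$n^{-1/2}\|\phi'\|_2\le\int v\,(\delta H-q)\,dH\le\delta\int|\phi|-\int_0^\tau|\phi(H(t))|\,dt .$$
The time weight $\varphi=|\phi|/\int|\phi|$ thus satisfies $B(\varphi)+n^{-1/2}\|\varphi'\|_2\le2\Delta_n$, and Theorem 4.1 applies.

**Lower bound.** Put $\delta=n^{-\nu}\Delta_n$ and $\alpha=0$. Obtain $\theta'$ by adding $\delta$ to one coordinate of $\theta^0$. By the definition of $\Delta_n$, there is an $n^{-\nu}$-Lipschitz function $q$ such that the function $v$ defined by $v(H(t))=\delta H(t)-q(t)$ satisfies
$$\|v\|_2\le n^{-1/2-\nu}.$$
This $v$ is absolutely continuous. Its oscillation is $O(n^{-\nu})$, so $\|v\|_\infty\lesssim n^{-\nu}$.

Fix $j$ and $z\in J$, and write $w=w_j'(z)$. By (7.4), $|E_j|+|\partial_hE_j|\lesssim\delta$. Moreover
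$$\mathcal DE_j=\delta a\,e^{-hw},\qquad a=\frac{(w_1-w)(w_2-w)}{\delta}=O(1).$$
Let $V$ solve $\mathcal DV=e^{-hw}v(h)$ with $V(0)=V'(0)=0$, that is,
$$V(h)=\int_0^h\frac{e^{-(h-x)w_1}-e^{-(h-x)w_2}}{w_2-w_1}\,e^{-xw}v(x)\,dx .$$
Then $|V|+|V'|\lesssim\|v\|_2$ and $|V''|\lesssim|v|+\|v\|_2$. Set
$$G_j=E_j-a\,(V'+wV).$$
We have $G_j(0)=0$ and $|G_j|+|\partial_hG_j|\lesssim n^{-\nu}$. The integral in (7.6) is $O(\|v\|_2^2)=O(n^{-1-2\nu})$. Finally $\mathcal D(V'+wV)=e^{-hw}v'$, so at $h=H(t)$,
$$\eta(t)\,\mathcal DG_j=\eta(t)\,a\,e^{-hw}(\delta-v'(h))=a\,e^{-hw}q'(t)=O(n^{-\nu}).$$
Proposition 7.1 gives $\mathcal R_n(H)\ge n^{-2\nu}\Delta_n^2/8$. As $\nu$ is arbitrary, the theorem follows. ∎

**Proof of Corollary 4.1.** If $\eta$ is bounded, then $H/\|\eta\|_\infty\in\mathrm{Lip}_1$, so $\Delta_n\ge1/\|\eta\|_\infty$.

In the second case, let $\delta$ be small and put $u=\delta^{1/(1-\kappa)}$. Replace $\delta H$ by its chords on the intervals of length $Au$ adjacent to $t_0$. For a large constant $A$, the result belongs to $\mathrm{Lip}_1$ and is at distance $O(u^{1+\kappa/2})$ from $\delta H$.

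Conversely, consider an interval of length $au$ adjacent to $t_0$, with the norm of $L^2(dH)$ on that interval. The distance from $\delta H$ to the constants is of order $a^{3\kappa/2}u^{1+\kappa/2}$. For $q\in\mathrm{Lip}_1$, this distance is $O(a^{1+\kappa/2}u^{1+\kappa/2})$. The first quantity dominates when $a$ is a small constant.

Thus the distance from $\delta H$ to $\mathrm{Lip}_1$ is of order $u^{1+\kappa/2}$, and $\Delta_n\asymp n^{-(1-\kappa)/(2+\kappa)}$. ∎

### 7.4. Proof of Theorem 4.3 and of Theorem 5.1, part 2

**Upper bound in Theorem 4.3.** For the stated weight,
$$B(\varphi)\lesssim t_nh_n^{1-m},\qquad n^{-1}\|\varphi^{(m-1)}\|_2^2\lesssim n^{-1}h_n^{1-2m}=t_n^2h_n^{2-2m}.$$
If $(m-1)\kappa<1$, then $t_nh_n^{1-m}=\varrho_n$ and Theorem 4.1 applies. Otherwise $\varrho_n=1$, and the bound holds because $\Theta$ is bounded.

**Lower bounds.** We treat both together. Take $p=m$ for Theorem 4.3 and $p=1$ for Theorem 5.1, and put
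$$\delta=n^{-\nu}h_n^{(1/\kappa-p+1)_+}.$$
Thus $\delta=n^{-\nu}\varrho_n$ in the first case and $\delta=n^{-\nu}t_n$ in the second.

*Case $p=m$.* Take $\alpha=0$, and obtain $\theta'$ by adding $\delta$ to one coordinate of $\theta^0$. By (7.4), the derivatives of $E_j$ of orders $0,\dots,m-1$ vanish at $h=0$, and $\partial_h^mE_j=O(\delta)$. Hence $|\partial_h^lE_j|\lesssim\delta h^{m-l}$ for $l\le2$.

*Case $p=1$.* Take $\theta'=\theta^0$ and $\alpha=\delta$. The law $P$ then has Weibull shape $\kappa(1-\delta)$, which lies in $[\kappa-t_n,\kappa]$ for large $n$. Here $E_j=\exp(-h^{1-\delta}w_j)-\exp(-hw_j)$. For $l\le2$, direct differentiation gives
$$|\partial_\alpha\partial_h^l\exp(-h^{1-\alpha}w_j)|\lesssim h^{1-l-\alpha}(1+|\log h|).$$

In both cases, therefore,
$$|\partial_h^lE_j(h)|\lesssim\delta\,h^{p-l}\,\omega(h),\qquad l=0,1,2,\qquad\omega(h)=h^{-\delta}(1+|\log h|). \tag{7.9}$$
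Let $\chi_0$ be a smooth function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $G_j(h)=\chi_0(h/h_n)E_j(h)$. This function also satisfies (7.9), and it vanishes for $h\le h_n$.

For $h\ge h_n$ we have $\omega(h)\lesssim\log n$, so $|G_j|+|\partial_hG_j|\lesssim n^{-\nu}\log n$. Since $\eta(t)=\kappa h^{1-1/\kappa}$ at $h=t^\kappa$,
$$\eta(t)\,|\mathcal DG_j|\lesssim\delta\,h^{p-1-1/\kappa}\,\mathbf 1_{h\ge h_n}\log n\lesssim n^{-\nu}\log n .$$
The difference $G_j-E_j$ is supported in $[0,2h_n]$. Hence
$$\int\big(\partial_h(G_j-E_j)\big)^2dh\lesssim\delta^2h_n^{2p-1}(\log n)^2\le n^{-2\nu}h_n^{1+2/\kappa}(\log n)^2=n^{-1-2\nu}(\log n)^2 .$$
Proposition 7.1 applies with $\nu/2$ in place of $\nu$. It gives a risk at least of order $\delta^2$ in each case, and $\nu$ is arbitrary. ∎

### 7.5. Proof of Theorem 5.1, part 1

All bounds in this section are uniform in $\kappa\in[\kappa_-,\kappa_+]$. Let $\theta^0$ be the true parameter and $\lambda=\lambda_{\theta^0}$.

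**Study of $\hat\kappa$.** Put $F(t)=\mathbb EN(t)$. By (A5), $\mathbb P(C<T\le t)\lesssim t^{1+\kappa}$. Expanding $\mathbb E[1-e^{-t^\kappa\lambda(Z)}]$ and using $L\kappa\ge1$, we get, for $t\le\min(1,\tau)$,
$$F(t)=\sum_{l=1}^La_lt^{l\kappa}+O(t^{1+\kappa}),\qquad a_1\ge c_0,\quad|a_l|\lesssim1 .$$
By Bernstein's inequality and a union bound, there is an event $\Omega_n$ of probability at least $1-1/n$ on which
$$|\widehat F(t)-F(t)|\lesssim\sqrt{\frac{t^\kappa\log n}{n}}+\frac{\log n}{n}$$
for every integer power $t$ of $1/2$ in $[1/n,\tau]$. We work on $\Omega_n$.

At $t=t(\kappa_+)$ and at $t=t(\kappa_+)/2$, we have $\widehat F(t)=a_1t^\kappa(1+O(n^{-a}))$ for a fixed $a>0$. Hence $|k_0-\kappa|\lesssim n^{-a}$ and $\hat t\asymp t_n$. At the points $t=2^{-j}\hat t$, $0\le j\le L$, it follows that
$$\widehat F(t)=\sum_{l=1}^La_lt^{l\kappa}+O\big(t_n^{1+\kappa}\sqrt{\log n}\big).$$

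The filter $\Pi_k$ multiplies $t^{l\kappa}$ by $\prod_{l'=2}^L(2^{-l\kappa}-2^{-l'k})$. This factor is $O(|k-\kappa|)$ for $2\le l\le L$. For $l=1$ it is bounded below by a positive constant, provided that $k\ge3\kappa/4$. By induction on $j$, for large $n$,
$$|k_{j+1}-\kappa|\lesssim|k_j-\kappa|\,t_n^\kappa+t_n\sqrt{\log n}.$$
Since $L\kappa\ge1$, we obtain $|\hat\kappa-\kappa|\lesssim t_n\sqrt{\log n}$ on $\Omega_n$. The complement of $\Omega_n$ contributes $O(1/n)=O(t_n^2)$ to the risk.

**Study of $\hat\theta_2$.** We may assume $(m-1)\kappa<1$. Put $\epsilon_n=t_n(\log n)^{3/2}$. On $\Omega_n$ we have $\hat h\asymp h_n$. The functions $\varphi\circ H$ and $\varphi\circ\widehat H$ are then supported in a deterministic interval $T_n=[t_n/A,At_n]$, for a constant $A$. On this interval,
$$|\widehat H-H|\lesssim h_n\epsilon_n,\qquad|\widehat H'-H'|\lesssim h_n\epsilon_n/t_n .$$
Also $\|\varphi^{(k)}\|_\infty\lesssim h_n^{-k-1}$ for $k\le m$.

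Define $M_l$ as in Section 7.1, with the true $H$ and the present $\varphi$. Inequality (7.1) and the integration by parts leading to (7.2) hold for each realization of $\varphi$, and $B(\varphi)\lesssim\varrho_n$. It remains to bound the errors due to sampling and to $\widehat H$.

Put $F_\xi(t)=\mathbb E[e^{-i\xi U}N(t)]$ and $Y_\xi(t)=\mathbb E[e^{-i\xi U}Y(t)]$, with empirical versions $\widehat F_\xi$ and $\widehat Y_\xi$. For $1\le l\le m$, integration by parts gives
$$\Big|\int\varphi^{(l-1)}(\widehat H)\,d(\widehat F_\xi-F_\xi)\Big|\lesssim\frac{h_n^{-l}}{t_n}\int_{T_n}|\widehat F_\xi-F_\xi|\,dt .$$
The right side has $L^2(\mathbb P)$ norm $O(h_n^{-l}\sqrt{h_n/n})=O(h_n^{1-l}t_n)$. The total variation of $F_\xi$ on $T_n$ is $O(h_n)$, so
$$\Big|\int\big(\varphi^{(l-1)}(\widehat H)-\varphi^{(l-1)}(H)\big)\,dF_\xi\Big|\lesssim h_n^{1-l}\epsilon_n .$$
For $l=0$, the sampling error is at most of order $t_n^{-1}\int_{T_n}|\widehat Y_\xi-Y_\xi|\,dt$, whose $L^2(\mathbb P)$ norm is $O(n^{-1/2})$. The error due to $\widehat H$ is at most
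$$\int|\varphi(\widehat H)\widehat H'-\varphi(H)H'|\,dt\lesssim\epsilon_n .$$

These bounds are uniform in $\xi$. Integrating them against $\Gamma(\xi)$, as in (7.3), gives
$$\mathbb E\big[|\hat\theta_2-\theta^0|^2\mathbf 1_{\Omega_n}\big]\lesssim h_n^{2-2m}\epsilon_n^2=\varrho_n^2(\log n)^3 .$$
The complement of $\Omega_n$ again contributes $O(1/n)$. ∎

## 8. Appendix

**Lemma 8.1.** *Under (N1), there is an integrable function $\Gamma$ such that $|\psi^*(\xi)/f_\varepsilon^*(-\xi)|\le\Gamma(\xi)$ for all $\psi\in\Psi$. Moreover $\mathbb E\tilde\psi(z+\varepsilon)=\psi(z)$.*

*Proof.* By (A2), there is a constant $A$ such that
$$|\psi(u+iv)|\lesssim\exp\{(v^2-u^2)/(8b)+A|u|+A|v|\}.$$
Moving the contour of integration to the line $v=4b\xi$ gives $|\psi^*(\xi)|\lesssim\exp(-2b\xi^2+4bA|\xi|)$. The first claim follows from (N1). The second follows from Fubini's theorem and Fourier inversion. ∎

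**Lemma 8.2.** *Let $0<y_-<y_+$. Uniformly over $\theta,\theta^0\in\Theta$ and over measurable $y:I\to[y_-,y_+]$,*
$$\max_{|x|\le1}\Big|\int_Ie^{xz}s(z)P_\theta(z,\lambda_{\theta^0}(z))\,y(z)\,dz\Big|\gtrsim|\theta-\theta^0| .$$

*Proof.* Otherwise there are sequences $\theta_k,\theta_k^0,y_k$, with $d_k=|\theta_k-\theta_k^0|>0$, along which the left side is $o(d_k)$. On $I_{\theta_k^0,j}$, the function $v_k(z)=d_k^{-1}P_{\theta_k}(z,\lambda_{\theta_k^0}(z))$ is the product of the $m$ factors
$$\frac{\lambda_{\theta_k^0,j}-\lambda_{\theta_k,j}}{d_k}\qquad\text{and}\qquad\lambda_{\theta_k^0,j}-\lambda_{\theta_k,i}\quad(i\ne j).$$
By (A2) and Montel's theorem, along a subsequence all these factors converge locally uniformly to entire functions. We may also assume that $\theta_k^0$ converges, that $y_k$ converges weak-$*$ in $L^\infty$ to some $y\ge y_-$, and that a fixed index $j$ attains the maximum in (A3) for the pair $(\theta_k^0,\theta_k)$.

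For this $j$, the first factor has norm at least $c_0$. Each other factor has norm at least $\max\{c_0d_k,\ c_0-O(d_k)\}$, which is bounded below. Their product therefore converges to a nonzero entire function. Hence $v_k$ converges in $L^1(I)$ to some $v\ne0$.

In the limit, $\int_Ie^{xz}s\,v\,y\,dz=0$ for $|x|\le1$. This integral is entire in $x$, so $svy=0$ almost everywhere, which is a contradiction. ∎

**Lemma 8.3.** *Let $\nu>0$ and let $J'\subset I$ be a fixed interval of positive length. There exist $R$, with $I\subset[-R,R]$, and finite-rank integral operators $\mathcal T_{J'}$ on $L^1(I)$, depending on $n$, with the following properties. The function $\mathcal T_{J'}u$ is supported in $J'$ and has the same integral as $u$. For every entire $\Phi$,*
$$\|\mathcal T_{J'}u\|_\infty\lesssim n^{\nu/8}\|u\|_1,\qquad\Big|\int_I\Phi\,(\mathcal T_{J'}u-u)\Big|\lesssim n^{-3}\|u\|_1\sup_{|z|\le R}|\Phi(z)| .$$

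*Proof.* Let $e_0,e_1,\dots$ be the orthonormal Legendre polynomials of $J'$. Their three-term recurrence shows that $\|e_l\|$ grows at most geometrically. Define
$$\mathcal T_{J'}u=\mathbf 1_{J'}\sum_{l<k}e_l\int_Ie_l\,u .$$
This function has the same moments of orders $0,\dots,k-1$ as $u$, and $\|\mathcal T_{J'}u\|_\infty\le C_1^k\|u\|_1$ for a constant $C_1>1$. Take $k=\lceil\nu_1\log n\rceil$ with $\nu_1\log C_1=\nu/8$.

Let $I\subset[-A,A]$ and $R\ge2A$. By Cauchy's estimates, $\Phi$ differs on $I$ from its Taylor polynomial of degree $k-1$ by at most $2(A/R)^k\sup_{|z|\le R}|\Phi|$. That polynomial integrates to zero against $\mathcal T_{J'}u-u$. It remains to choose $R$ so large that $\nu_1\log\{R/(AC_1)\}\ge3$. ∎

## References

[1] S. Agami, D. M. Zucker and D. Spiegelman, Estimation in the Cox survival regression model with covariate measurement error and a changepoint. *Biom. J.* **62** (2020) 1139–1163.

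[2] S. Agami, D. M. Zucker and D. Spiegelman, Cox model with covariate measurement error and unknown changepoint. arXiv:1808.08229 (2018).

[3] H. J. Bierens, A consistent conditional moment test of functional form. *Econometrica* **58** (1990) 1443–1458.

[4] C. Butucea and M.-L. Taupin, New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.* **44** (2008) 393–421.

[5] T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** (2011) 1012–1041.

[6] D. L. Donoho, Statistical estimation and optimal recovery. *Ann. Statist.* **22** (1994) 238–270.

[7] J. J. Heckman and B. E. Honoré, The identifiability of the competing risks model. *Biometrika* **76** (1989) 325–330.

[8] B. E. Honoré, Simple estimation of a duration model with unobserved heterogeneity. *Econometrica* **58** (1990) 453–473.

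[9] H. Ishwaran, Uniform rates of estimation in the semiparametric Weibull mixture model. *Ann. Statist.* **24** (1996) 1572–1585.

[10] O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** (1999) 221–253.

[11] M.-L. Martin-Magniette and M.-L. Taupin, Estimation of the hazard function in a semiparametric model with covariate measurement error. *ESAIM Probab. Stat.* **13** (2009) 87–114.

[12] G. Ridder and T. M. Woutersen, The singularity of the information matrix of the mixed proportional hazard model. *Econometrica* **71** (2003) 1579–1589.

[13] L. A. Stefanski, Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18** (1989) 4335–4358.

[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer (2009).

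[15] R. Vidal, Y. Ma and S. Sastry, Generalized principal component analysis (GPCA). *IEEE Trans. Pattern Anal. Mach. Intell.* **27** (2005) 1945–1959.
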